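# A DEPTH TRICHOTOMY FOR PARALLEL MASKED GENERATION UNDER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked decoder that fills several positions independently can violate a constraint even though each prediction is feasible. On specially built targets, reading the generated values makes such violations much cheaper to avoid. We ask which kinds of constraints have this property. For every set of constraint types over an alphabet of $q$ symbols, we prove that the worst-case number of rounds needed to guarantee a valid output of length $n$ is bounded, $\Theta(\log n)$, or exactly $n$. Relations on two variables decide the case. In the logarithmic case, generated values are always necessary: schedules that ignore them need $\Omega(n^{1/4})$ rounds. On bits, this is the only case in which values lower the worst-case depth, and that depth is exactly $\lfloor\log_2 n\rfloor+1$. The middle case vanishes if the decoder must also reproduce the distribution that the constraints define. Then either $q$ preplanned rounds are always exact, or some instances require $n$ rounds for exactness and polynomially many at any fixed error. The dividing line is the one between polynomial-time and #P-hard counting.

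## 1 INTRODUCTION

Masked generators save rounds by committing many positions together. If the output must satisfy constraints, a batch is safe only when all combinations of its individually feasible values are jointly feasible. Anonymous (2026) isolates this criterion and constructs targets that take three rounds when batches may depend on generated values, but nearly linearly many otherwise. The same work shows that values are useless for uniform permutations. An application, however, usually fixes the *types* of its constraints, such as equations, precedences or incompatibilities, and lets the instance vary. What do these types alone say about the number of rounds, and about the need to read values?

Earlier depth results treat individual families or restricted schedules. Chen et al. (2026) optimize batch sizes for random orders, and Bansal et al. (2026) analyze bisection on random walks. Wen et al. (2026) determine the deterministic adaptive depth of Markov chains, one-hot blocks, permutations and several other families. Li et al. (2026) show that random mixtures of schedules can beat all deterministic rules. Classifications of all constraint types are known for deciding and counting (Schaefer, 1978; Bulatov, 2013; Dyer & Richerby, 2013; Cai et al., 2016; Zhuk, 2020). We know of none for decoding depth.

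Our main observation is that one pattern explains all slow decoding: two positions conflict, yet a single neutral symbol, placed at either one, leaves the other unrestricted. If the constraints cannot express this pattern, conflicts among positions with the same feasible values are of two kinds. Those of the first kind remove feasible values whatever is generated. Those of the second kind form partial orders. We show that every partial order can be bisected by one antichain, just as a chain is bisected by its midpoint. The generated values determine which part remains.

Our contributions are:

- **We classify safe decoding depth over every finite alphabet.** It is bounded, logarithmic, or exactly $n$ (Theorem 4.1).
- **We locate the need for generated values.** Every logarithmic language has an exponential adaptivity gap. On bits no other language has a worst-case gap. On larger alphabets, bounded languages can have gaps of order $n^{1-\delta}$.
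- **We classify exact sampling.** A language admits $q$ preplanned rounds precisely when it meets the tractability criterion for counting. Otherwise its worst instances are fully sequential (Theorem 5.1).

## 2 BACKGROUND AND PROBLEM

**Constraint languages.** Fix an alphabet $\Sigma$ of size $q\ge2$. A *language* $\Gamma$ is a set of relations on $\Sigma$. An *instance* is a finite conjunction of these relations applied to variables, with repetition allowed. Each variable is a *site* to be generated, a *prompt* fixed to a symbol, or a *latent* variable that is existentially quantified. An instance with $n$ sites defines a valid set $\mathcal V\subseteq\Sigma^n$. We call such relations *definable*. Conjunction, projection and fixing coordinates preserve definability.

**Safe batches.** The target is any law whose support is a nonempty $\mathcal V$. A *history* $h$ is a partial assignment with a completion in $\mathcal V$. The *support* $S_i(h)$ is the set of values of site $i$ in these completions. A site, revealed or hidden, is *determined* if its support is a singleton.

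A round selects a batch $B$ of hidden sites, draws them independently from their exact conditionals, and commits the draws permanently. The batch is *safe* if every tuple in $\prod_{i\in B}S_i(h)$ has a completion together with $h$. A policy outputs a valid sequence with probability one exactly when its batches are almost surely safe (Anonymous, 2026, Lemma 3.1). Subsets of safe batches are safe, and determined sites never affect safety.

**The two depths.** A *history-aware* policy chooses batches from the instance and the revealed values. A *value-oblivious* policy may not use the values. Let $D^{\rm ad}_\Gamma(n)$ be the least $T$ such that every $n$-site instance has a safe history-aware policy that always finishes within $T$ rounds. Define $D^{\rm ob}_\Gamma(n)$ likewise for value-oblivious policies.

Randomization changes neither quantity. A randomized policy is a mixture of finitely many deterministic ones, and each component of a safe mixture is safe. We count rounds and do not charge for choosing batches.

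## 3 WHICH CONFLICTS CAN A LANGUAGE EXPRESS?

For $S\subseteq\Sigma$, call a relation $R\subsetneq S\times S$ *crossed* if it contains a full row $\{d\}\times S$ and a full column $S\times\{e\}$. It is an **exclusion** if one can take $d=e$, and an **implication** otherwise.

On bits, NAND and OR are the exclusions, while $\le$ and $\ge$ are the implications. The relation $|x-y|\le1$ on $\{0,1,2\}$ is an exclusion with $d=1$.

A *line* in $S^k$ consists of $|S|$ tuples that agree outside one coordinate. A conflict that contains a line is awkward for a decoder, because revealing all but one of its sites may remove no value from the last.

**Proposition 3.1 (Only pair conflicts contain lines).** Suppose $\Gamma$ defines no exclusion. Let $R\subsetneq S^k$ be definable, with $k\ge2$ and every projection onto $k-1$ coordinates equal to $S^{k-1}$. If $R$ contains a line, then $k=2$ and $R$ is crossed.

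Appendix A gives the proof. We use two consequences. The *pair relation* of two sites at $h$ is the projection of the completions of $h$ onto those sites.

**Lemma 3.2 (One round shrinks every support).** Suppose $\Gamma$ defines no exclusion. Let the sites of $A$ have a common support $S$ with $|S|\ge2$, and suppose that none of their pair relations is crossed. Then every outcome of a maximal safe batch $B\subseteq A$ strictly shrinks the support of every site of $A$.

*Proof.* The sites of $B$ become determined. Suppose that an outcome $y$ leaves some $i\in A\setminus B$ with support $S$. The set $B\cup\{i\}$ contains a minimal unsafe set $C$, which contains $i$ and at least one other site. The projection of the completions onto $C$ is proper, while its smaller projections are full. It contains the line obtained by fixing $y$ on $C\setminus\{i\}$. By Proposition 3.1 it is a crossed pair relation, a contradiction. □

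**Lemma 3.3 (Implications survive composition).** Suppose $\Gamma$ defines no exclusion. If $R$ is definable and crossed, then no power $R^m=R\circ\dots\circ R$ equals $S\times S$.

*Proof.* Let $R$ contain row $d$ and column $e$. All its powers contain both, and if one power is full then so are the higher ones. It therefore suffices to show that $R^2$ is proper, and then to square repeatedly.

Suppose $R^2$ is full. Put $s=|S|$ and
$$W=\Big\{(x,z)\in S^s\times S^s:\ \exists y\ \bigwedge_{j\le s}R(x_j,y)\wedge R(y,z_j)\Big\}.$$
Start from $x=(d,\dots,d)$ and $z=(e,\dots,e)$, and change any two entries arbitrarily. The result lies in $W$. Take $y=e$ if both changes are in $x$, take $y=d$ if both are in $z$, and use $R^2$ otherwise. Thus all pair projections of $W$ are full, and every projection contains a line.

Proposition 3.1 now rules out a minimal proper projection, so $W$ is full. Let $x$ and $z$ each list all of $S$. Their witness $y$ has a full row and a full column in $R$, which makes $R$ an exclusion. □

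## 4 THE TRICHOTOMY

### 4.1 One criterion, three depths

**Theorem 4.1 (Safe depth trichotomy).** Every language $\Gamma$ over $q$ symbols satisfies exactly one of the following.

1. It defines no crossed relation, and $D^{\rm ad}_\Gamma(n)\le2^q-q$.
2. It defines an implication but no exclusion, and
$$\lfloor\log_2n\rfloor+1\le D^{\rm ad}_\Gamma(n)\le C_q\log(n+1),\qquad D^{\rm ob}_\Gamma(n)=\Omega(n^{1/4}),$$
where $C_q$ depends only on $q$.
3. It defines an exclusion, and $D^{\rm ad}_\Gamma(n)=D^{\rm ob}_\Gamma(n)=n$.

Linear equations fall in the first case, inequalities $x\le y$ on an ordered alphabet in the second, and proper 3-coloring in the third. The upper bounds hold on every outcome. They therefore tolerate arbitrary prediction errors, provided that no prediction leaves the correct support.

### 4.2 Every partial order has a median antichain

**Lemma 4.2 (Median antichain).** Let $(V,\prec)$ be a finite poset with positive weights $\mu$. There are an antichain $A$ and positive weights $\nu$ on $A$, with $\nu(A)=\mu(V)$, that have the following property. If $A'\subseteq A$, $I\subseteq V\setminus A'$, and no element of $A'$ lies between two elements of $I$, then
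$$\boxed{\mu(V\setminus I)\ge\nu(A')/2.}$$

The proof uses the entropy program of a poset (Csiszár et al., 1990; Kahn & Kim, 1995) and its interval representation (Cardinal et al., 2013).

*Proof.* Maximize $\sum_x\mu(x)\log a_x$ over positive vectors $a$ with $a(C)\le1$ for every chain $C$. The optimality conditions give multipliers $\lambda_C\ge0$, supported on *tight* chains with $a(C)=1$, such that $\mu(x)=a_x\sum_{C\ni x}\lambda_C$. Hence
$$\mu(U)=\sum_C\lambda_C\,a(C\cap U)\qquad\text{for all }U\subseteq V.\tag{1}$$

Let $H(x)$ be the largest $a$-weight of a chain with top element $x$. Put $J_x=(H(x)-a_x,H(x)]\subseteq(0,1]$. If $x\prec y$, then $J_x$ lies to the left of $J_y$. The intervals of a tight chain therefore partition $(0,1]$.

Take $A=\{x:1/2\in J_x\}$. This is an antichain, and it meets each tight chain exactly once. The parts of that chain strictly below and strictly above the meeting point each have $a$-weight at most $1/2$. Put $\nu(x)=\sum_{C\ni x}\lambda_C$ for $x\in A$. Then $\nu(A)=\sum_C\lambda_C=\mu(V)$.

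If a tight chain $C$ passes through $A'$, then $I$ meets at most one of its two parts, so $a(C\setminus I)\ge1/2$. The multipliers of these chains sum to $\nu(A')$. Apply (1) to $V\setminus I$. □

### 4.3 Decoding without exclusions

**The bounded case.** Process the $2^q-q-1$ sets $S$ with $|S|\ge2$ in order of decreasing size. For each, apply Lemma 3.2 to all sites whose current support is $S$. Afterwards every site is determined, and one more round finishes.

**The logarithmic case.** A median antichain need not be safe, since it can contain other implications and larger conflicts. We nest one antichain for each type of implication and induct on the support size.

**Lemma 4.3 (Constant progress).** Suppose $\Gamma$ defines no exclusion. For each $s\le q$ there are $r_s$ and $c_s>0$, depending only on $s$ and $q$, with the following property. Take any history and any positively weighted set of sites whose supports have size at most $s$. Then at most $r_s$ safe rounds determine at least a $c_s$ fraction of the weight, on every outcome.

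*Proof.* Take $r_1=0$ and $c_1=1$, and let $s\ge2$. Group the sites by support and keep the heaviest group $A_0$, with weights $\mu_0$. It carries at least a $2^{-q}$ fraction of the weight. If its support $S$ has size less than $s$, apply induction. Assume from now on that $|S|=s$.

List the definable crossed relations on $S$ as $R_1,\dots,R_N$, where $N\le2^{q^2}$. Order the sites by index. Let $\prec_k$ be the transitive closure of the pairs $i<j$ in $A_0$ whose current pair relation is $R_k$. These partial orders stay fixed for the rest of the proof. At later histories, call a site *reduced* if its support is no longer $S$. Then
$$i\prec_k c\prec_k j\ \text{ and }\ c\text{ determined}\quad\Longrightarrow\quad i\text{ or }j\text{ is reduced}.\tag{2}$$
Indeed, for some $a,b\ge1$ every completion has $(x_i,x_c)\in R_k^a$ and $(x_c,x_j)\in R_k^b$. If $x_c$ were fixed while $x_i$ and $x_j$ each ranged over $S$, then $R_k^{a+b}$ would be full. This contradicts Lemma 3.3.

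For $k=1,\dots,N$, apply Lemma 4.2 to $(A_{k-1},\prec_k,\mu_{k-1})$, and call the resulting weighted antichain $(A_k,\mu_k)$. The set $A_N$ has no crossed pair relation. By Lemma 3.2, one round reduces all of it.

Now for $k=N,\dots,0$, run the procedure for $s-1$ on the reduced sites of $A_k$, with weights $\mu_k$. Suppose these sites carry a fraction $\gamma$ of $\mu_k$. Afterwards the determined sites of $A_k$ carry a fraction at least $c_{s-1}\gamma$.

If $k\ge1$, let $A'$ be these determined sites and let $I$ be the unreduced sites of $A_{k-1}$. By (2) and Lemma 4.2, the reduced sites of $A_{k-1}$ carry a fraction at least $c_{s-1}\gamma/2$ of $\mu_{k-1}$.

In total, at most $1+(N+1)r_{s-1}$ rounds determine at least a fraction $2^{-q}(c_{s-1}/2)^{N+1}$ of the original weight. □

Apply Lemma 4.3 repeatedly with unit weights on the undetermined sites. None remains after $O_q(\log(n+1))$ rounds, and one further round fills all sites that are still hidden.

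### 4.4 Why shorter schedules fail

Let $R$ be definable and crossed, with row $d$ and column $e$. Given a poset on the sites, impose $R(x_i,x_j)$ whenever $i\prec j$. All three lower bounds use such an instance.

**Exclusions force $n$ rounds.** Take a chain and suppose $d=e$. While all revealed values equal $d$, every hidden site has support $S$, and any two hidden sites form an unsafe pair. A safe batch is therefore a single site. That site draws $d$ with positive probability.

**Implications force $\lfloor\log_2n\rfloor+1$ rounds.** Take a chain again. Maintain an interval $I$ of hidden sites such that all revealed values to its left are $d$ and all those to its right are $e$. Every site of $I$ has support $S$, so a safe batch contains at most one of them.

Give the batch the value $d$ to the left of $I$ and $e$ to its right. If it contains a site of $I$, give that site $d$ or $e$ so as to keep the longer part of $I$. This outcome has positive probability and leaves an interval of length at least $\lfloor|I|/2\rfloor$. The interval is still nonempty after $\lfloor\log_2n\rfloor$ rounds.

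**Value-oblivious schedules color the Hasse diagram.** Let $j$ cover $i$ in an arbitrary poset. Assign $d$ to $L=\{k:k\prec j\}\setminus\{i\}$, and assign $e$ to all sites outside $L\cup\{i,j\}$. Every comparable pair other than $(i,j)$ then has $d$ at its lower end or $e$ at its upper end. So every $(x_i,x_j)\in R$ completes this assignment.

Suppose a fixed schedule puts $i$ and $j$ in one batch. With positive probability, its earlier rounds follow this assignment. Both sites then have support $S$, and the batch is unsafe. Hence the rounds of a safe schedule properly color the Hasse diagram.

Suk and Tomon (2021, Theorem 1) prove that for every $n$ there is an $n$-vertex Hasse diagram with chromatic number $\Omega(n^{1/4})$. This completes the proof of Theorem 4.1. □

### 4.5 The exact answer on bits

**Theorem 4.4 (Binary languages).** Let $q=2$. In case 1, $D^{\rm ad}_\Gamma(n)=D^{\rm ob}_\Gamma(n)\le2$. In case 2, $D^{\rm ad}_\Gamma(n)=\lfloor\log_2n\rfloor+1$. Thus generated values lower the worst-case depth only in case 2.

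*Proof.* In case 1, we have $2^q-q=2$. As Anonymous (2026) observes, a two-round policy is value-oblivious, because its second batch is the complement of its first.

In case 2, the relation $\le$ is definable. The relation $\ne$ is not, since composing the two gives NAND. A minimal unsafe set contains no determined site. If it had at least three sites, Proposition 3.1 would give its relation exactly one point on each line. That relation would be a parity constraint, which defines $\ne$ after fixing coordinates. So all minimal unsafe sets are pairs, with relation $\le$, $\ge$ or $=$.

Order the undetermined sites by putting $i\prec j$ when $x_i\le x_j$ in every completion. Within each class of equal sites, use the index order. Every antichain is safe.

Fill the median antichain for unit weights. Each of its sites determines either all its predecessors or all its successors. By Lemma 4.2 with $A'=A$, at most half of the undetermined sites remain so. After $\lfloor\log_2n\rfloor$ such rounds at most one remains, and a final round fills everything. □

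The three binary cases are the affine languages, the nonaffine conjunctions of implications and constants, and the rest. The same partition governs approximate counting (Dyer et al., 2010), although our proof does not use it.

On larger alphabets, case 1 can also have a gap. Appendix B proves the following.

**Proposition 4.5.** For every $s\ge2$, some finite language over $2\cdot4^s$ symbols has $D^{\rm ad}_\Gamma(n)\le4^s+1$ and, when $n$ is a power of two, $D^{\rm ob}_\Gamma(n)\ge n^{1-1/s}/s$.

### 4.6 Allowing occasional violations

Exclusions remain polynomially slow when failure is permitted. The construction adapts the one-hot blocks of Wen et al. (2026).

**Proposition 4.6.** In case 3, for all $1\le T\le n/2$, there is an $n$-site target on which every randomized history-aware $T$-round policy produces a valid output with probability at most $\exp\big(-\lfloor n/(2T)\rfloor/(128q^2T)\big)$.

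*Proof.* A block is the exclusion instance of Section 4.4 on $m=2T$ sites. Weight each valid tuple by $\lambda^{\#\{i:x_i\ne d\}}$, where $\lambda=1/(2qm)$.

At an all-$d$ history, a hidden site takes each value in $S\setminus\{d\}$ with probability in $[\lambda/2,\lambda]$. The upper bound follows by resetting that site to $d$. The lower bound holds because the total weight is at most $(1+q\lambda)^m<2$.

Fix $(a,b)\in S^2\setminus R$ and a deterministic policy for one block. Along the all-$d$ run, at least $m-T=T$ pairs $i<j$ share a batch. For each such pair, consider the event that $x_i=a$, $x_j=b$, and every other draw through that round is $d$. These events are disjoint, and each has probability at least $(\lambda/2)^2(1-q\lambda)^m\ge\lambda^2/8$. The block therefore fails with probability at least $1/(128q^2T)$.

Take $\lfloor n/m\rfloor$ independent blocks and pad with unconstrained sites. By backward induction on the rounds, the optimal success probability is the product of the optima for the blocks. □

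## 5 NO MIDDLE CASE FOR THE FULL LAW

Now let $\mathcal F$ be a set of nonnegative functions on powers of $\Sigma$. An instance multiplies factors from $\mathcal F$. Fixing its prompts, summing out its latent variables and normalizing gives a target $P$. Relations are the special case of $0/1$ factors. The decoder's output law $Q$ must now match $P$.

Take an instance without prompts and two disjoint tuples of variables. Summing out all other variables gives a *table* $M(u,v)$. A table is *block-rank-one* if any two rows are proportional or have disjoint supports. The set $\mathcal F$ is *balanced* if all its tables are block-rank-one. For finite $\mathcal F$ with algebraic values, Cai et al. (2016) prove that partition functions are computable in polynomial time if $\mathcal F$ is balanced, and are #P-hard otherwise.

**Theorem 5.1 (Full-law dichotomy).**

1. If $\mathcal F$ is balanced, every target is sampled exactly by a deterministic value-oblivious schedule with at most $q$ rounds.
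2. Otherwise, for every $n$, some $n$-site target is sampled exactly by no randomized history-aware policy with fewer than $n$ rounds. Moreover, for some $c=c(\mathcal F)>0$, there are $n$-site targets on which all such policies with at most $n^c$ rounds have $\mathrm{TV}(P,Q)\ge1-o(1)$.

*Proof of part 1.* Fix a set $Z$ of sites and a site $i\notin Z$. Apply balance with the prompts and $Z$ indexing the rows. Any two histories on $Z$ then give $i$ either the same conditional law or disjoint supports. These supports form a partition $\Pi_i(Z)$ of the initial support of $i$, as in the frames of Dyer and Richerby (2013). Enlarging $Z$ refines the partition.

Given the revealed set $Z$, start with $B=\varnothing$ and scan the hidden sites. Add $i$ to $B$ if $\Pi_i(Z\cup B)=\Pi_i(Z)$. In that case, for any history on $Z$, all its extensions to the current $B$ give $i$ the same support, and hence the same law. The batch is therefore conditionally independent at every history.

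Whenever a site is skipped, that round strictly refines its partition. This can happen at most $q-1$ times, so every site is filled by round $q$. □

Appendix C proves part 2. Neither part assumes anything about complexity classes.

## 6 CONCLUSION

The definable two-variable relations of a language determine its worst-case safe depth up to constants. Exclusions force sequential decoding. In their absence, implications give logarithmic depth, which cannot be reached without reading generated values. Exact sampling has no intermediate case.

These are worst-case statements about languages, so individual instances of a sequential language may still have large adaptivity gaps. Our separations between the two policy classes concern guaranteed validity. We have not determined whether they persist at constant failure probability, or the optimal exponent for value-oblivious schedules in case 2.

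## A PROOF OF THE CONFLICT STRUCTURE

Throughout this appendix, $\Gamma$ defines no exclusion. Equivalently:

> **(E)** A definable subset of $S\times S$ that contains row $d$ and column $d$ is full.

The arguments are in the tradition of linked and central relations (Barto & Kozik, 2012; Zhuk, 2020). Lemma A.1 is a form of collapsibility (Chen, 2008). Condition (E) rules out cube term blockers (Marković et al., 2012). Under that weaker hypothesis, Kearnes and Szendrei (2012) describe critical relations of sufficiently large arity. We need every arity from three upward, and we give a direct proof.

### A.1 Binary relations

View $R\subseteq S\times S$ as a bipartite graph on two copies of $S$. Call it *subdirect* if it has no isolated vertex.

**Lemma A.1.** If a definable $W\subseteq S^k$ contains every tuple with at most one entry different from $d$, then $W=S^k$.

*Proof.* Otherwise choose a missing tuple with the fewest entries different from $d$. It has at least two such entries. Fix all coordinates except two of these. By minimality, the resulting proper binary relation contains row $d$ and column $d$. This contradicts (E). □

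**Lemma A.2.** A connected definable $R\subseteq S\times S$ has a full row and a full column.

*Proof.* First let $U\subseteq S\times S$ be definable, and suppose that any two of its rows intersect. Lemma A.1, with any $d$, applies to
$$\Big\{x\in S^{|S|}:\exists y\ \bigwedge_jU(x_j,y)\Big\}.$$
Letting $x$ list $S$ shows that $U$ has a full column. In particular, if $U$ is symmetric and $U^2$ is full, then $U$ is full by (E).

Now $\tau=R\circ R^{-1}$ is reflexive and symmetric. By connectivity, $\tau^{2^j}$ is full for large $j$. Descending in $j$ shows that $\tau$ is full. So any two rows of $R$ intersect, and $R$ has a full column. Transposing gives a full row. □

**Lemma A.3.** Let $R\subseteq S^3$ be definable, and suppose every slice $R_z=\{(x,y):(x,y,z)\in R\}$, $z\in S$, is subdirect. Then all these slices induce the same partition of the left vertices into components.

*Proof.* Write $a\sim_z b$ if the left vertices $a,b$ are connected in $R_z$. This ternary relation is definable, using walks of length $2|S|$. Suppose $a\sim_d b$. The relation
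$$\{(z,z'):\exists c\ \ a\sim_z c\ \wedge\ c\sim_{z'}b\}$$
contains row $d$, with witness $c=b$, and column $d$, with witness $c=a$. By (E) it contains every pair $(z,z)$. Hence $a\sim_z b$ for all $z$. □

### A.2 Proof of Proposition 3.1

A subdirect binary relation that contains a line is connected. Lemma A.2 therefore settles $k=2$. For $k\ge3$ we show that the projection and line hypotheses force $R=S^k$. First let $k=3$.

**Every slice contains lines in both of its directions.** All binary slices are subdirect, because all pair projections are full. The given line lies in slices of two orientations, and these slices are connected. By Lemma A.3, every slice parallel to one of them is connected. By Lemma A.2, each contains lines in both of its directions. Some of these lines lie in slices of the third orientation, to which the same argument applies.

It follows that the definable relations
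$$Z=\{(x,y):(x,y,z)\in R\text{ for all }z\in S\},\qquad Z'=\{(x,z):(x,y,z)\in R\text{ for all }y\in S\}$$
are subdirect.

**The relation $Z$ is connected.** For $U\subseteq S$, put $Z_U=\bigcap_{z\in U}R_z$, with $Z_\varnothing=S\times S$. Suppose $Z_U$ is connected. The relations $Z_U\cap R_z$, for $z\in S$, contain $Z$ and hence are subdirect. By Lemma A.3 they partition the left vertices identically.

Each right vertex has an edge in $Z$, and this edge belongs to all of these relations. Thus their components have identical vertex sets. Their union is $Z_U$, because $\bigcup_zR_z=S\times S$. So each of them is connected. By induction on $|U|$, the relation $Z=Z_S$ is connected.

**Every slice is full.** By Lemma A.2, $Z$ has a full row $d$. This means that $\{d\}\times S\times S\subseteq R$, so $Z'$ also has the full row $d$. Both relations are subdirect, so Lemma A.1 applies to
$$\Big\{(x,x')\in S^{|S|}\times S^{|S|}:\exists c\ \bigwedge_jZ(x_j,c)\wedge Z'(x'_j,c)\Big\}.$$
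Let $x$ and $x'$ each list $S$. Their witness $c$ satisfies $S\times\{c\}\times S\subseteq R$ and $S\times S\times\{c\}\subseteq R$. Every slice with the first coordinate fixed therefore contains row $c$ and column $c$. By (E), $R=S^3$.

**Higher arity.** Let $k>3$. Two parallel lines whose fixed coordinates differ in one place lie in a common ternary slice. That slice has full pair projections. If $R$ contains one of the two lines, the ternary case shows that it contains the other. Starting from the given line, we obtain every line parallel to it. Hence $R=S^k$. □

## B A NEAR-LINEAR GAP AT BOUNDED DEPTH

We prove Proposition 4.5. A symbol is a pair $(t,\beta)$ of a tag $t\in\mathbb F_2^{2s}$ and a bit $\beta$. For each $3\le r\le2s$, the language has one $r$-ary relation. It requires that the tags sum to zero and that, if the tags are pairwise distinct, some bit is zero.

**A history-aware policy.** The tag equations have binary coefficients. Elimination gives a set $B$ of sites whose tags are free and determine the tags of all sites.

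Every assignment of symbols to $B$ has a completion: solve the tag equations and give bit zero to all remaining unprompted variables. A constraint that contains such a variable holds, and so does a constraint on prompts alone. Any other constraint contains each of its sites an even number of times, since the tags on $B$ are free. Its tags are then not distinct, so it also holds. Fill $B$ in the first round.

Next use one round for each tag $t$, filling all hidden sites with that tag. Extend any outcome by a solution of the tag equations and zero bits. A violated constraint would have distinct tags and all bits equal to one. It would therefore involve only prompts, revealed sites and at most one site of the batch. This is impossible, because each drawn value is individually feasible. The policy is safe and takes at most $4^s+1$ rounds.

**Value-oblivious schedules.** Index the sites by $\mathbb F_2^k$, with $n=2^k$. Constrain every set of between $3$ and $2s$ sites whose indices sum to zero.

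Suppose a batch $B$ has $\binom{|B|}{s}>n$. Two of its $s$-subsets have the same sum, so their symmetric difference $Y$ is a constrained set. Some linear map $t:\mathbb F_2^k\to\mathbb F_2^{2s}$ is injective on $Y$. The tags $t(v)$ form a valid output with any bit pattern that has at most one nonzero bit.

With positive probability, the earlier rounds follow these tags with zero bits. Each $v\in Y$ can then draw $(t(v),1)$, and together these draws violate the constraint on $Y$. Every batch of a safe schedule therefore has $\binom{|B|}{s}\le n$, which gives $|B|\le sn^{1/s}$. □

## C LOWER BOUNDS FOR UNBALANCED LANGUAGES

### C.1 A positive pair factor

We first find a table with a single column variable that is not block-rank-one. Equivalences between notions of balance are treated by Cai et al. (2016) and Lin and Wang (2018). We include the short argument that we need.

Suppose all tables with one column variable are block-rank-one. Let $M(u,y)$ be any table, and let rows $u,u'$ overlap. Join two copies of its instance along $y$, and consider the laws
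$$p\propto M(u,\cdot)M(u',\cdot),\qquad p'\propto M(u,\cdot)^2.$$
For $y\in\operatorname{supp}p$, the rows $(u,u',y_{<j})$ and $(u,u,y_{<j})$ of the table with column variable $y_j$ overlap. So $p(y_j\mid y_{<j})=p'(y_j\mid y_{<j})$ for all $j$.

Thus $p=p'$ on $\operatorname{supp}p$, and hence everywhere. By symmetry, also $p\propto M(u',\cdot)^2$. The two rows are proportional, so $\mathcal F$ is balanced.

An unbalanced $\mathcal F$ therefore has a table $M$ with one column variable in which two columns overlap without being proportional. The two-variable table $M^{\mathsf T}M$ is positive semidefinite. It has rank at least two on the component $\Sigma'$ of its support graph that contains these columns. A sufficiently high power, realized by a path with latent interior, is strictly positive on $\Sigma'\times\Sigma'$.

Call this restriction $G$, and scale its largest eigenvalue to one. By Perron–Frobenius, its second eigenvalue $\lambda$ lies in $(0,1)$. Let $v>0$ be the unit Perron vector. Let $w$ be an eigenvector for $\lambda$ with $\|w\|_\infty=1$. Since $w\perp v$, it takes both signs.

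In each tree below, a $G$-edge joins the root to a prompt in $\Sigma'$. This confines all nodes to $\Sigma'$.

### C.2 Exact sampling is sequential

Join $n$ sites by $G$-edges to a latent root $U$. Given $U$, the sites are independent and identically distributed. Since $G$ is positive and has rank at least two, some symbol $a$ has a positive, nonconstant conditional probability $\theta(U)$.

At every history, the posterior of $U$ has full support on $\Sigma'$. Hence $(\mathbb E_h\theta)^b<\mathbb E_h\theta^b$ for $b\ge2$. A deterministic policy with fewer than $n$ rounds uses a batch of size $b\ge2$ along the all-$a$ run. It therefore has $Q(a^n)<P(a^n)$. The strict inequality persists in every mixture.

### C.3 A block whose pairs stay correlated

A block is a complete binary tree with $m=2^k$ leaves as sites and latent internal nodes. Leaf edges carry $G^\ell$, and all other edges carry $G$. Put $\eta=\lambda^\ell$ and assume $m\eta$ is small. Constants below depend only on $G$. Products and quotients of vectors are entrywise.

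**Initial covariances.** Let $g_j(u)$ be the mean of $w(X_i)$ given that the ancestor of leaf $i$ at height $j$ has state $u$. Define $a_1=G^\ell\mathbf 1$ and $a_{j+1}=G(a_j^2)$. Then
$$g_1=\eta w/a_1,\qquad a_{j+1}g_{j+1}=G(a_j^2g_j).$$
The entries of each $a_j$ have ratios at most $\max G/\min G$, and the entries of $a_1$ are $\Theta(1)$.

For real $t$, the vector $r_j=a_j(g_j-t)$ lies in the range of $G$, and $r_{j+1}=G(a_jr_j)$. With $G^+$ denoting the pseudoinverse,
$$\langle G^+r_j,r_{j+1}\rangle=\langle r_j,a_jr_j\rangle\ge(\min a_j)\|r_j\|^2.$$
Thus $\|r_{j+1}\|\ge(\min a_j)\|r_j\|/\|G^+\|$. Since $\max a_{j+1}=O((\min a_j)^2)$, we obtain
$$\|g_{j+1}-t\|\ge\gamma\|g_j-t\|$$
for a constant $\gamma\in(0,1)$. Also $\|g_1-t\|=\Omega(\eta)$ uniformly in $t$, because $w$ takes both signs.

The marginal of a node at height $j$ is proportional to $a_j^2$ times a nonnegative combination of columns of $G$. Each state therefore has probability $\Omega(1)$. Two leaves are independent given their lowest common ancestor $U$, say at height $j$. Hence
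$$\operatorname{Cov}(w(X_i),w(X_{i'}))=\operatorname{Var}g_j(U)\ge2\kappa\eta^2,\qquad\kappa=m^{-C},\tag{3}$$
for a constant $C$.

**Conditioning changes little.** We have $G^\ell=vv^{\mathsf T}+O(\eta)$. Given its parent, a leaf therefore takes the value $x$ with probability $\pi(x)(1+O(\eta))$, where $\pi\propto v$. At every history, the posterior of the internal nodes has density $1+O(m\eta)$ with respect to their initial law.

The covariance of two hidden leaves equals the covariance of $g_1$ at their parents, and $g_1=O(\eta)$. Conditioning on a history thus changes (3) by $O(m\eta^3)$.

For a batch, let $J$ be its joint conditional law and $K$ the product of its marginals. Expand both around the product of copies of $\pi$. The constant and first-order terms agree, so $\mathrm{TV}(J,K)=O(m^2\eta^2)$.

### C.4 Every parallel commit lowers one statistic

Put $\Phi=\sum_{i<i'}w(X_i)w(X_{i'})$ and $V(h)=\mathbb E_P[\Phi\mid h]$. The expected change in $V$ during a decoder round is $\mathbb E_KV-\mathbb E_JV$. Pairs contribute to it as follows.

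- A pair inside the batch contributes minus its conditional covariance.
- A pair with a site that remains hidden has conditional mean $O(\eta)$ on every outcome. It contributes $O(m^2\eta^3)$.
- Every other pair contributes zero, because $J$ and $K$ have equal marginals.

A batch of size at most one has zero drift. A larger batch has drift at most $-2\kappa\eta^2+O(m^4\eta^3)$. Choose the least $\ell$ with $\eta\le\kappa/m^5$. For large $m$, the latter drift is at most $-\kappa\eta^2$, and $\kappa\eta^2\ge m^{-O(1)}$.

Take $N=\lfloor n/m\rfloor$ independent blocks, pad with unconstrained sites, and sum $\Phi$ over the blocks. A policy with fewer than $m$ rounds fills two sites of each block together at least once. On every run, its accumulated drift is therefore at most $-N\kappa\eta^2$.

Given the history and the batch, the blocks move independently, and $|V|\le m^2$ in each. The martingale part of the sum thus has variance at most $Nm^5$, also for randomized policies. Under $P$, the sum has variance at most $Nm^4$. Apply Chebyshev's inequality under both laws, at the threshold $N\kappa\eta^2/2$ below the target mean. This gives
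$$\mathrm{TV}(P,Q)\ge1-\frac{8m^5}{N\kappa^2\eta^4}\ge1-\frac{m^{O(1)}}{n}.$$
Choose a power of two $m\in(n^c,2n^c]$, with $c>0$ sufficiently small. The right side is then $1-o(1)$, which completes the proof of Theorem 5.1. □
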